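# Efficient Inference on Individual Spatial Rhos in Spatial Arbitrage Pricing Models of Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the spatial arbitrage pricing model in which each of $N$ assets, observed for $T$ periods, has its own spatial rho and $K$ factor loadings. Gao, Tu and Tsay (2025) give a normal limit for $K$ linear combinations of these $K+1$ coefficients when $N=o(T)$. Their combinations do not determine the spatial rho. For cross-sectionally uncorrelated errors, we find a necessary and sufficient condition for global identification. Under its uniform version, we prove joint asymptotic normality of all $K+1$ quasi-likelihood estimators. If the weights decay summably with distance, $N$ is unrestricted, even with polynomial moments and mixing rates. The only rate condition is $h=o(T)$, where $h$ is the effective number of neighbours, and this condition is necessary. With latent factors, an iterated eigenanalysis attains the same limit when also $h=o(N)$, which removes the requirement $\sqrt T=o(N)$. The limiting variance of each estimated spatial rho attains the Gaussian local minimax bound.

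## 1 Introduction

Asset returns move together because they share risk factors and because shocks pass between related assets. The arbitrage pricing theory (APT) of Ross (1976) describes the first channel. Kou, Peng and Zhong (2018) add the second through a spatial lag, and Hu, Ding and Liu (2023) let its coefficient vary across assets. This coefficient, the *spatial rho*, measures how strongly an asset responds to its neighbours. A large market has as many spatial rhos as assets, and they all enter one simultaneous system.

Gao, Tu and Tsay (2025), henceforth GTT, study this model with diverging $N$, using current and lagged factors as instruments. Their main results, Theorems 3 and 6, state normal limits for a shrinkage Yule–Walker estimator. Both require $N=o(T)$, and the latent-factor result also requires $\sqrt T=o(N)$. In both, the estimation error is multiplied by a singular matrix. As GTT acknowledge, the individual estimates need not be consistent.

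Other work leaves this gap open. The closest is Aquaro, Bailey and Pesaran (2021), who develop the quasi-likelihood for heterogeneous spatial coefficients that we use below. Their 2015 working paper announces limits with both dimensions large. However, as GTT point out with reference to Remarks 6 and 7 of the published version, the published theory for individual coefficients keeps $N$ fixed, as does that of Hu et al. (2023). Neither paper has latent factors. Qian (2026) proves global identification from uncorrelated shocks when finitely many units respond to one common aggregate.

Large-$N$ results for unit-specific coefficients rely on information that the present model lacks. Dou, Parrella and Yao (2016) use lagged outcomes. Chen, Shin and Zheng (2022) and Chen, Cui, Sarafidis and Yamagata (2026) use unit-specific exogenous regressors, and the latter need $T/N^2\to0$ for a centred normal limit. The likelihood methods of Bai and Li (2021) and Bai and Chen (2026) allow common shocks but have a single spatial coefficient.

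This paper makes four contributions. First, we characterize global identification when the errors are uncorrelated across assets. Second, we obtain a nondegenerate normal limit for all coefficients of any asset. For weights that decay summably with distance, it holds for every $N$, even when no estimator is consistent for all assets at once. The key step is a deterministic inequality that bounds the error at one asset by a local average of sampling errors. Third, we obtain the same limit with latent factors. For such networks with boundedly many effective neighbours, $N$ and $T$ may then diverge at any relative speed. Fourth, we prove matching lower bounds for the rate and the variance. We know of no earlier limit theorem for this model that leaves $N$ unrestricted.

Section 2 treats identification and Section 3 defines the estimators. Section 4 states the limit theory, Section 5 checks its conditions for common weight matrices, and Section 6 concludes. Proofs are in the Appendix.

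**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. For a matrix, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are the largest absolute row and column sums. We write $D(x)$ for the diagonal matrix with diagonal $x$, and $e_j$ for the $j$th coordinate vector. Functions of vectors and inequalities between them are coordinatewise. Limits are taken as $T\to\infty$ with $K$ fixed, while $N$, the weights and the parameters may depend on $T$. Positive constants $c,C$ depend only on the constants in the assumptions.

## 2 Identification in the Spatial APT Model

The centred returns $y_t\in\mathbb R^N$ satisfy
$$y_t=D(\rho)Wy_t+Bf_t+\varepsilon_t,\qquad t=1,\dots,T, \tag{1}$$
where $f_t\in\mathbb R^K$. The known matrix $W$ has rows $w_i'$ and zero diagonal, and $B$ has rows $b_i'$. The target is $\beta_i=(\rho_i,b_i')'$. Put
$$S(r)=I_N-D(r)W,\qquad G(r)=WS(r)^{-1},\qquad a_j(r)=e_j-r_jw_j.$$
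We omit the argument when $r=\rho$. The reduced form is $y_t=\Lambda f_t+\xi_t$, with $\Lambda=S^{-1}B$ and $\xi_t=S^{-1}\varepsilon_t$.

### 2.1 What Factor Instruments Determine

Let $\Sigma_f(k)=\operatorname{Cov}(f_t,f_{t-k})$ and $\Sigma_f=\Sigma_f(0)$. Under the assumptions of GTT, $\operatorname{Cov}(y_t,f_{t-k})=\Lambda\Sigma_f(k)$ for $k\ge0$. Their population design matrix therefore factors as
$$X_i=\begin{pmatrix}\Sigma_f\\ \Sigma_f(1)'\end{pmatrix}\begin{pmatrix}\Lambda'w_i& I_K\end{pmatrix}.$$
Their Theorem 3 concerns $X_i'X_i(\hat\beta_i-\beta_i)$, which is a function of
$$\hat b_i-b_i+(\hat\rho_i-\rho_i)\Lambda'w_i. \tag{2}$$

No method can recover $\rho$ without a further restriction on the errors. Indeed, whenever $S(r)$ is invertible, the same data satisfy (1) with coefficients $r$, loadings $S(r)\Lambda$ and errors $S(r)\xi_t$.

### 2.2 From Uncorrelated Errors to Global Identification

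We assume $\operatorname{Cov}(\varepsilon_t)=D(\sigma^2)$, with $\sigma^2=(\sigma_1^2,\dots,\sigma_N^2)'$ unknown. GTT do not impose this in their limit theory, but it is weaker than the independence they use to derive the pricing relation in their Section 2.3.

For $\theta=(r,s)$, define
$$\Sigma(\theta)=S(r)^{-1}D(s)S(r)'^{-1},\qquad q_r(x)=\sum_{j<k}\{x_jG_{jk}(r)+x_kG_{kj}(r)\}^2 .$$
Let $\theta_0=(\rho,\sigma^2)$ and $\Sigma=\Sigma(\theta_0)$. The second moments of $(y_t,f_t)$ determine $\Lambda$ and $\Sigma$. Since $B=S\Lambda$, it remains to recover $\theta_0$ from $\Sigma$.

**Theorem 1.** *Let $\mathcal O$ be a product of open intervals on which $S(r)$ is invertible. The map $\theta\mapsto\Sigma(\theta)$ is one-to-one on $\mathcal O\times(0,\infty)^N$ if and only if $q_r$ is positive definite for every $r\in\mathcal O$.*

The proof adapts the midpoint argument for quadratic maps, familiar from the degree-two case of the Jacobian conjecture (Wang, 1980).

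## 3 Methodology

### 3.1 Setup

Fix $r_-<r_+$ and $0<s_-<s_+$. Let $\mathcal R=[r_-,r_+]^N$ and $\Theta=\mathcal R\times[s_-,s_+]^N$. For a symmetric matrix $M$, let $\theta(M)$ be any measurably chosen maximizer over $\Theta$ of the Gaussian quasi-likelihood
$$Q(\theta;M)=\log|\det S(r)|-\frac12\sum_{j=1}^N\Big\{\log s_j+\frac{a_j(r)'Ma_j(r)}{s_j}\Big\}.$$

### 3.2 Estimation with Observed Factors

Write $\hat\Sigma_y$, $\hat\Sigma_{yf}$ and $\hat\Sigma_f$ for the sample second-moment matrices. Set
$$\hat\Lambda=\hat\Sigma_{yf}\hat\Sigma_f^{-1},\qquad \hat\Sigma=\hat\Sigma_y-\hat\Lambda\hat\Sigma_f\hat\Lambda'.$$
The estimators are $\hat\theta=(\hat\rho,\hat\sigma^2)=\theta(\hat\Sigma)$ and $\hat b_i=\hat\Lambda'a_i(\hat\rho)$.

### 3.3 Estimation with Latent Factors

As in the theorems of GTT, $K$ is known. Let $[M]_K$ be the part of the spectral decomposition of $M$ belonging to its $K$ largest eigenvalues. Start from $\Sigma^{(0)}=0$, and for $l=1,\dots,m$ compute
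$$M^{(l)}=\hat\Sigma_y-[\hat\Sigma_y-\Sigma^{(l-1)}]_K,\qquad \Sigma^{(l)}=\Sigma\big(\theta(M^{(l)})\big).$$
Let $\tilde\Lambda$ be $\sqrt N$ times the matrix of orthonormal eigenvectors used in step $m$. The estimators are $\tilde\theta=(\tilde\rho,\tilde\sigma^2)=\theta(M^{(m)})$ and $\tilde b_i=\tilde\Lambda'a_i(\tilde\rho)$.

The first step is ordinary principal components. Later steps subtract the fitted spatial covariance before extracting factors. Classical iterated principal factors and the method of Zhang, Cai and Wu (2022) use the same idea for a diagonal covariance.

## 4 Theoretical Properties

**Assumption 1.** The process $(\varepsilon_t,f_t)$ is strictly stationary with mean zero. Its strong mixing coefficients are bounded by a fixed nonincreasing sequence $\alpha(k)$ with $\sum_k\alpha(k)^{1-2/\gamma}<\infty$ for some $\gamma>2$. We have $\mathbb E\|f_t\|^{2\gamma}\le C$, and $\mathbb E|v'\varepsilon_t|^{2\gamma}\le C$ for unit vectors $v$. Moreover, $\mathbb E\varepsilon_tf_t'=0$, $\mathbb E\varepsilon_t\varepsilon_t'=D(\sigma^2)$, $\lambda_{\min}(\Sigma_f)\ge c$ and $\max_i\|b_i\|\le C$.

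**Assumption 2.** The absolute row and column sums of $W$ and $S(r)^{-1}$ are at most $C$ for all $r\in\mathcal R$. For some $h=h_T\ge1$, every row and column of $W$ has squared Euclidean norm at most $C/h$. Every coordinate of $\theta_0$ is at least $c$ from the endpoints of its interval.

**Assumption 3.** $h\,q_r(x)\ge c\|x\|^2$ for all $r\in\mathcal R$ and $x\in\mathbb R^N$.

Assumption 3 is the uniform version of the condition in Theorem 1. With Assumption 2 it gives $\|w_i\|^2\asymp1/h$. Thus $h$ is an effective number of neighbours, similar to $h_n$ in Lee (2004). We take $h=1$ when it is bounded. The estimators do not use $h$.

Define the scaled information matrix $J(\theta)$ by
$$J_{jj}(\theta)=h\sum_{k\ne j}G_{jk}(r)^2\frac{s_k}{s_j},\qquad J_{jk}(\theta)=hG_{jk}(r)G_{kj}(r)\quad(j\ne k),$$
and write $J=J(\theta_0)$. Some conclusions use one of the following conditions.

- **(I)** $\varepsilon_t$ is independent of $\{\varepsilon_{t-k-1},f_{t-k}:k\ge0\}$ and has independent coordinates.
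- **(G)** $\varepsilon_t$ is independent of $\{\varepsilon_{t-k-1},f_{t-k}:k\ge0\}$, and $\mathbb Ee^{v'\varepsilon_t}\le e^{C\|v\|^2}$ for all $v$.

**Assumption 4.** At least one of the following holds.

(a) There are a metric $\ell_{jk}$ on the assets and constants $\tau>\tau_0>0$ such that, for all $j,k$ and $n\ge1$,
$$\#\{l:\ell_{jl}\le n\}\le Chn^{\tau_0},\qquad |w_{jk}|\le Ch^{-1}(1+\ell_{jk})^{-\tau}.$$

(b) $\|J^{-1}\|_\infty\le C$. In addition, either $Nh=o(T)$, or (G) holds and $h\log N=o(T)$.

Part (a) covers weights that decay summably with distance and puts no restriction on $N$. Part (b) covers networks without such a geometry.

To state the main result, let $\varphi_t$ have coordinates $\varphi_{jt}=\sigma_j^{-2}\varepsilon_{jt}\sum_{k\ne j}G_{jk}\varepsilon_{kt}$. These are quadratic moments with zero diagonal, of the type used by Lin and Lee (2010). Put
$$F_i=\begin{pmatrix}h^{-1/2}&0\\ \Lambda'w_i&I_K\end{pmatrix},\qquad \psi_{it}=\begin{pmatrix}\sqrt h\,e_i'J^{-1}\varphi_t\\ \Sigma_f^{-1}f_t\varepsilon_{it}\end{pmatrix},\qquad \Omega_i=\sum_{k\in\mathbb Z}\operatorname{Cov}(\psi_{it},\psi_{i,t-k}).$$
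The matrix $F_i$ is invertible, and the last $K$ coordinates of $F_i(\hat\beta_i-\beta_i)$ are exactly (2).

**Theorem 2.** *Suppose Assumptions 1–4 hold and $h=o(T)$. Let $i=i_T$ be any sequence of assets.*

*(i) We have*
$$\sqrt T\,F_i(\hat\beta_i-\beta_i)=\frac1{\sqrt T}\sum_{t=1}^T\psi_{it}+O_p\big(\sqrt{h/T}\big). \tag{3}$$
*If $\lambda_{\min}(\Omega_i)\ge c$, then*
$$\sqrt T\,\Omega_i^{-1/2}F_i(\hat\beta_i-\beta_i)\to_d \mathcal N(0,I_{K+1}).$$

*(ii) Under (I), $\Omega_i=\operatorname{diag}\{(J^{-1})_{ii},\ \sigma_i^2\Sigma_f^{-1}\}$, its eigenvalues lie in $[c,C]$, and*
$$\frac{\hat\rho_i-\rho_i}{\{h\,(J(\hat\theta)^{-1})_{ii}/T\}^{1/2}}\to_d\mathcal N(0,1).$$

*(iii) If (G) holds and $h\log N=o(T)$, then $\max_j|\hat\rho_j-\rho_j|=O_p(\sqrt{h\log N/T})$.*

**Remark 1.** For $h=1$, parts (i) and (ii) use the moment bound of Assumption 1 only for vectors of bounded $\ell_1$ norm. The coordinatewise moments assumed by GTT then suffice. Under those moment and mixing conditions, Assumption 4(a) allows every $N$, and Assumption 4(b) allows their range $N=o(T)$. The errors need not be white noise. The factor $h$ cancels from the standard error in (ii).

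For latent factors we adopt the normalization of GTT.

**Assumption 5.** $\Lambda'\Lambda/N=I_K$ and $h=o(N)$.

**Theorem 3.** *Suppose Assumptions 1–5 hold, $h=o(T)$ and $m\ge\log T$. There is a random $K\times K$ matrix $H$, common to all assets, with $H'H\to_pI_K$, such that all conclusions of Theorem 2 hold for $\tilde\theta$ and $(\tilde\rho_i,(H^{-1}\tilde b_i)')'$. The remainder in (3) becomes $O_p(\sqrt{h/T}+\sqrt{h/N})$.*

**Remark 2.** Under Assumption 4(a) with $h=1$, the only rate condition is $\min(N,T)\to\infty$. The factors need not be serially correlated. For a fixed number $m$ of steps, the proof gives an extra remainder $O_p\{\sqrt{T/h}\,(h/N)^m\}$. When $h=m=1$, this vanishes under the familiar condition $\sqrt T=o(N)$. Further steps remove that condition.

Finally, let $P_\theta$ be the law of the data when the $\xi_t$ are i.i.d. $\mathcal N(0,\Sigma(\theta))$ and independent of the factors. Hold $\Lambda$ and the law of the factors fixed, so that $B=S(r)\Lambda$. The infima below run over all estimators, including those that know $f_t$ and $\Lambda$.

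**Theorem 4.** *Suppose Assumptions 2 and 3 hold.*

*(i) If $h=o(T)$, then*
$$\liminf_{a\to\infty}\ \liminf_{T\to\infty}\ \inf_{\check\rho_i}\ \sup_{\|\theta-\theta_0\|_\infty\le a\sqrt{h/T}}\ \frac{T\,\mathbb E_\theta(\check\rho_i-r_i)^2}{h\,(J^{-1})_{ii}}\ge1 .$$

*(ii) Let $\Theta_0\subset\Theta$ be a sup-norm ball of fixed radius around $\theta_0$. For some $c>0$ and all $T$ and $i$,*
$$\inf_{\check\rho}\sup_{\theta\in\Theta_0}P_\theta\Big(|\check\rho_i-r_i|\ge c\min\{1,\sqrt{h/T}\}\Big)\ge\tfrac14,$$
$$\inf_{\check\rho}\sup_{\theta\in\Theta_0}P_\theta\Big(\|\check\rho-r\|_\infty\ge c\min\{1,\sqrt{h\log N/T}\}\Big)\ge\tfrac14 .$$

Thus the variance of the estimated spatial rho in Theorem 2(ii) is optimal for Gaussian errors, and so is the rate in Theorem 2(iii). The condition $h=o(T)$ is necessary even for consistency.

## 5 Examples of Weight Matrices

The next result gives conditions on $W$ that imply Assumption 3.

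**Proposition 1.** *Suppose Assumption 2 holds, $W$ is nonnegative with row sums at most one, and $0<r_+<1$. Put $\underline W=W+\max(r_-,0)W^2$. In each case below there is a constant $\epsilon_0>0$ such that the conclusion holds whenever $r_-\ge-\epsilon_0$.*

*(i) Suppose $\pi_jw_{jk}=\pi_kw_{kj}$ for some $\pi_j\in[c,C]$. Let $\Pi_{jk}=h\underline W_{jk}^2\,1\{j\ne k\}$. If, for some fixed $n\ge1$,*
$$\min_j\sum_k\min\{(\Pi^n)_{jk},(\Pi^{n+1})_{jk}\}\ge c, \tag{4}$$
*then Assumption 3 holds and $\|J^{-1}\|_\infty\le C$.*

*(ii) Suppose $h=1$ and every $i$ belongs to a triple of distinct assets $i,j,k$ with $\min(\underline W_{ij},\underline W_{jk},\underline W_{ik})\ge c$. Then Assumption 3 holds.*

The upper endpoint $r_+$ may be any number below one, and the null value $\rho_i=0$ may be interior. The symmetry in (i) bounds the column sums of all powers of $W$, so it also gives the bounds on $S(r)^{-1}$ in Assumption 2. All weights below are row-normalized.

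**Local weights.** Condition (4) with $n=1$ and Assumption 4(a) hold in the following cases, so $N$ is unrestricted.

- Equal weights within groups of size at least three and of order $h$. Take distance $1$ within groups and $N$ between groups.
- Equal weights within radius $R\ge\sqrt2$ on a square grid of side at least $R$. Take $h=R^2$ and Euclidean distance divided by $R$.
- Weights proportional to distance to the power $-\tau$ on a square grid, with $\tau>2$. Here $h=1$.

**Contiguity and nearest neighbours.** If $r_->0$, part (ii) covers every undirected graph of bounded degree whose components have at least three vertices. Subject to Assumption 2, it also covers directed $k$-nearest-neighbour weights for fixed $k\ge2$. For an undirected bipartite graph, $q_0(x)=0$ when $x_j=\pm\pi_j$ on the two sides. By Theorem 1, identification then fails on every open box containing zero.

**Inverse distance.** GTT use inverse-distance weights for stock returns. On a square grid with Euclidean distances $\ell_{jk}$, these satisfy $w_{jk}\asymp N^{-1/2}\ell_{jk}^{-1}$, so $h=N/\log N$. For $\ell_{jk}\ge N^{1/4}$, both $\Pi_{jk}$ and $(\Pi^2)_{jk}$ are at least $c\ell_{jk}^{-2}/\log N$. For the latter, sum over intermediate points within $\ell_{jk}/2$ of $j$. Hence (4) holds. Under (G), Theorems 2 and 3 apply when $N=o(T)$, and each spatial rho has error of order $\sqrt{N/(T\log N)}$. By Theorem 4, this order is optimal, and $N=o(T)$ is necessary for uniform consistency with these weights.

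## 6 Conclusion

Uncorrelated errors and a condition on the network make each spatial rho identifiable and efficiently estimable. For weights that decay summably with distance, the required sample length depends on the number of neighbours and not on the size of the market. Strong latent factors have no first-order cost when $h=o(N)$. The results concern a global maximizer of a likelihood that need not be concave. We do not study the cost of computing it or its finite-sample performance.

## Appendix: Proofs of the Theorems

Throughout, $\mathcal K$ denotes a nonrandom $N\times N$ matrix with nonnegative entries and row sums at most $C$. It may change between lines, but it never depends on the data, the matrix $M$ or the iteration. Such matrices are closed under sums and products, and $(\mathcal Kx)^2\le C\mathcal Kx^2$. For a random vector $x\ge0$,
$$\max_j\mathbb E(\mathcal Kx)_j\le C\max_j\mathbb Ex_j$$
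for every $N$.

**Proof of Theorem 1.** Take $\theta=(r,s)$ and $\theta^*=(r^*,s^*)$, and set
$$\bar r=\frac{r\sqrt{s^*}+r^*\sqrt s}{\sqrt s+\sqrt{s^*}},\qquad x=\frac{r-r^*}{\sqrt{ss^*}}.$$
The point $\bar r$ lies in any box containing $r$ and $r^*$. Write $\bar S=S(\bar r)$ and $\bar G=G(\bar r)$. Since $S(r)\bar S^{-1}=I-D(r-\bar r)\bar G$,
$$\bar S'^{-1}\Sigma(\theta)^{-1}\bar S^{-1}=D\Big(\frac1s\Big)-D\Big(\frac{r-\bar r}s\Big)\bar G-\bar G'D\Big(\frac{r-\bar r}s\Big)+\bar G'D\Big(\frac{(r-\bar r)^2}s\Big)\bar G.$$
By the choice of $\bar r$, the last term is the same for $\theta$ and $\theta^*$. Subtracting gives
$$\bar S'^{-1}\{\Sigma(\theta)^{-1}-\Sigma(\theta^*)^{-1}\}\bar S^{-1}=D(1/s-1/s^*)-D(x)\bar G-\bar G'D(x).$$
The squared Frobenius norm of this matrix is
$$\sum_j(1/s_j-1/s_j^*-2x_j\bar G_{jj})^2+2q_{\bar r}(x). \tag{A.1}$$
If $q_{\bar r}$ is positive definite, equal covariances force $x=0$ and then $s=s^*$.

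Conversely, suppose $q_r(x)=0$ with $x\ne0$. Put $v_j=x_jG_{jj}(r)$. Then $Z=D(v)-D(x)G(r)$ is skew-symmetric, so the two matrices
$$(I\pm tZ)S(r)=D(1\pm tv)\,S\Big(r\pm\frac{tx}{1\pm tv}\Big)$$
have the same Gram matrix $S(r)'(I+t^2Z'Z)S(r)$. For small $t>0$ they give distinct admissible parameters with the same covariance. $\square$

We next record consequences of Assumption 2, uniform over $\Theta$. We have
$$G(r)=\{I+G(r)D(r)\}W=W\{I+D(r)G(r)\}.$$
Hence $G(r)$ has bounded absolute row and column sums. Using also $w_{jj}=0$,
$$\|G(r)'e_j\|^2+\|G(r)e_j\|^2+|G_{jj}(r)|\le C/h. \tag{A.2}$$
The eigenvalues of $\Sigma(\theta)$ lie in $[c,C]$, and $\|J(\theta)\|_\infty\le C$. Direct calculation gives
$$a_j(r)'\Sigma(\theta)a_j(r)=s_j,\qquad w_j'\Sigma(\theta)a_j(r)=s_jG_{jj}(r), \tag{A.3}$$
$$x'J(\theta)x=h\sum_{j<k}s_js_k\Big\{\frac{x_j}{s_j}G_{jk}(r)+\frac{x_k}{s_k}G_{kj}(r)\Big\}^2. \tag{A.4}$$
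Thus Assumption 3 implies $\lambda_{\min}(J(\theta))\ge c$ on $\Theta$.

For $\theta=(r,s)\in\Theta$, write $\delta=r-\rho$ and $d=|\delta|+|s-\sigma^2|$. Note that $d\le C$ and
$$G(r)-G=GD(\delta)G(r)=G(r)D(\delta)G. \tag{A.5}$$

**Lemma 1.** *Under Assumption 2,*
$$\|\{\Sigma(\theta)-\Sigma\}e_j\|_1^2+\|\{J(\theta)-J\}e_j\|_1^2\le(\mathcal Kd^2)_j .$$
*The same holds with any fixed point of $\Theta$ in place of $\theta_0$.*

**Proof.** We have
$$\Sigma(\theta)-\Sigma=S^{-1}\big\{D(\delta)G(r)D(s)+D(s-\sigma^2)+D(\sigma^2)G'D(\delta)\big\}S(r)'^{-1}.$$
Each term is a fixed matrix, times a diagonal matrix bounded by $D(d)$, times a third matrix. The outer matrices have bounded row sums, so the $j$th absolute row sum is at most $(\mathcal Kd)_j$.

By (A.5), the $j$th row and column of $G(r)-G$ have squared norms at most
$$C\sum_k(G_{jk}^2+G_{kj}^2)\delta_k^2\le(\mathcal K\delta^2)_j/h.$$
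By Cauchy–Schwarz and (A.2), changing $\rho$ to $r$ changes row $j$ of $J$ by at most $(\mathcal K\delta^2)_j^{1/2}$ in $\ell_1$. Changing the variances contributes at most $Ch\sum_kG_{jk}^2(d_j+d_k)\le(\mathcal Kd)_j$. $\square$

Assumptions 2 and 3 are in force in Lemmas 2–7.

**Lemma 2.** *For $\theta,\theta^*\in\Theta$, the Kullback–Leibler divergence of $\mathcal N(0,\Sigma(\theta^*))$ from $\mathcal N(0,\Sigma(\theta))$ equals*
$$Q(\theta^*;\Sigma(\theta^*))-Q(\theta;\Sigma(\theta^*))\asymp h^{-1}\|r-r^*\|^2+\|s-s^*\|^2 .$$

**Proof.** Both the divergence and the left side equal $\frac12\sum_l(\lambda_l-1-\log\lambda_l)$, where the $\lambda_l\in[c,C]$ are the eigenvalues of $\Sigma(\theta)^{-1}\Sigma(\theta^*)$. This has the order of $\|\Sigma(\theta)^{-1}-\Sigma(\theta^*)^{-1}\|_F^2$, and hence of (A.1). Now use $q_{\bar r}(x)\asymp\|x\|^2/h$ and $\sum_jx_j^2\bar G_{jj}^2\le C\|x\|^2/h^2$. $\square$

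For a symmetric matrix $E$, define
$$u_j(E)=\sqrt h\,|E_{jj}|+h|e_j'Ew_j|+h|w_j'Ew_j|,\qquad z_j(E)=h\sigma_j^{-2}(w_j-G_{jj}a_j)'Ea_j.$$
By (A.2), $|z_j|\le Cu_j$. Let $\bar u=\min(u,1)$, and let $\bar z$ be $z$ truncated to $[-1,1]$. The scaled concentrated score is
$$\Psi_j(r;M)=h\Big\{\frac{w_j'Ma_j(r)}{a_j(r)'Ma_j(r)}-G_{jj}(r)\Big\}.$$
In Lemmas 3 and 5, $u$ and $z$ are evaluated at $E=M-\Sigma$.

**Lemma 3.** *There is $c_0>0$ such that, if $u_j\le c_0$, then for all $r\in\mathcal R$,*
$$|\Psi_j(r;M)-z_j+(J\delta)_j|\le Cu_j^2+(\mathcal K\delta^2)_j .$$

**Proof.** With $x=(M_{jj},\,he_j'Mw_j,\,hw_j'Mw_j)$, the first term of $\Psi_j$ is
$$\frac{x_2-r_jx_3}{x_1-2r_jx_2/h+r_j^2x_3/h}.$$
At $M=\Sigma$, the vector $x$ is bounded by (A.2) and (A.3), and the denominator is at least $\lambda_{\min}(\Sigma)$. Replacing $\Sigma$ by $M$ moves $x$ by at most $u_j$. For small $c_0$, the second derivatives in $(r_j,x)$ are therefore bounded. Taylor's theorem and (A.3) show that the ratio equals
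$$hG_{jj}+z_j+(hG_{jj}^2-J_{jj})\delta_j+O(u_j^2+\delta_j^2).$$
By (A.5),
$$hG_{jj}(r)=hG_{jj}+h\sum_kG_{jk}G_{kj}\delta_k+h\{GD(\delta)G(r)D(\delta)G\}_{jj}.$$
The last term is at most $Ch\sum_k(G_{jk}^2+G_{kj}^2)\delta_k^2$ in absolute value. Subtract the two expansions. $\square$

Part (i) of the next lemma is a version of Jaffard's (1990) theorem that is uniform in $h$. Part (ii) is a discrete weighted energy estimate of the kind used for elliptic equations. Shin, Anitescu and Zavala (2022) prove related decay bounds for local solutions of optimization problems on graphs.

**Lemma 4.** *Suppose Assumption 4(a) holds, and put $\kappa_{jk}=h^{-1}(1+\ell_{jk})^{-2\tau}$.*

*(i) $|G_{jk}(r)|\le Ch^{-1}(1+\ell_{jk})^{-\tau}$ for all $r\in\mathcal R$.*

*(ii) If vectors $x,v\ge0$ satisfy, for every set $A$ of assets,*
$$\sum_{j\in A}x_j^2\le C\sum_{j\in A}v_j^2+C\sum_{j\in A,\,k\notin A}\kappa_{jk}x_jx_k, \tag{A.6}$$
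*then $x^2\le\mathcal Kv^2$.*

*(iii) $\|J^{-1}\|_\infty\le C$.*

**Proof.** Let $\nu=\min\{1,(\tau-\tau_0)/2\}$. Summing over dyadic shells gives
$$\sum_k(1+\ell_{jk})^{\nu-\tau}\le Ch. \tag{A.7}$$

(i) Let $\Phi(n)$ be the maximum of $h|G_{jk}(r)|$ over $\ell_{jk}\ge n$, or zero if there is no such pair. Since $G(r)=WS(r)^{-1}$, we have $\Phi\le C$.

Take $\ell_{jk}\ge n\ge3$, and let $X$ be diagonal with $X_{ll}=(1-\ell_{jl}/n)_+$. Then $G_{jk}(r)$ is the $(j,k)$ entry of
$$XG(r)-G(r)X=\{I+G(r)D(r)\}(XW-WX)\{I+D(r)G(r)\}.$$
The middle factor has entries bounded by $|w_{ll'}|\min(1,\ell_{ll'}/n)$. By (A.7), its absolute row and column sums are at most $Cn^{-\nu}$.

In each path $j,l,l',k$ contributing to the product, one of the three steps has length at least $n/3$. Bound the entry for that step by its maximum, and sum the other two factors. This yields
$$\Phi(n)\le Cn^{-\nu}\Phi(n/3)+Cn^{-\tau}.$$
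Choose a constant $n_0\ge3$ with $C3^\tau n_0^{-\nu}\le1/2$. The finite number $Y=\sup_nn^\tau\Phi(n)$ then satisfies $Y\le\max(Cn_0^\tau,\,Y/2+C)$. Hence $Y\le C$.

(ii) Fix $i$ and $a\in(0,1]$, and put $\omega_j=(1+a\ell_{ij})^{-\tau}$. Apply (A.6) to $A=\{j:\omega_j>t\}$ and integrate over $t>0$:
$$\sum_j\omega_jx_j^2\le C\sum_j\omega_jv_j^2+C\sum_{j,k}(\omega_j-\omega_k)_+\kappa_{jk}x_jx_k .$$
The triangle inequality gives
$$(\omega_j-\omega_k)_+\le\sqrt{\omega_j\omega_k}\,\{(1+a\ell_{jk})^\tau-1\}\le Ca^\nu\sqrt{\omega_j\omega_k}\,(1+\ell_{jk})^{\tau+\nu}.$$
By (A.7), the double sum is at most $Ca^\nu\sum_j\omega_jx_j^2$. Fixing a small constant $a$, we obtain $\sum_j\omega_jx_j^2\le C\sum_j\omega_jv_j^2$.

Now apply (A.6) to $A=\{i\}$. Since $\kappa$ has bounded row sums and $\kappa_{ik}\le\omega_k/h$,
$$x_i^2\le Cv_i^2+C\sum_k\kappa_{ik}x_k^2\le Cv_i^2+\frac Ch\sum_k\omega_kv_k^2 .$$
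This proves (ii), because $\sum_k\omega_k\le Ch$.

(iii) Let $Jx=v$, and let $x_A$ be $x$ with its coordinates outside $A$ set to zero. Then
$$c\|x_A\|^2\le x_A'Jx_A=x_A'v-x_A'Jx_{A^c}.$$
By (i), $|J_{jk}|\le C\kappa_{jk}$ for $j\ne k$. Hence $|x|$ and $|v|$ satisfy (A.6), and $\|x\|_\infty\le C\|v\|_\infty$. $\square$

**Lemma 5.** *There is $c_1\in(0,1)$ with the following property. Suppose either that Assumption 4(a) holds and $M$ is any symmetric matrix, or that $\|J^{-1}\|_\infty\le C$ and $\|u\|_\infty\le c_1$. Then every maximizer $\theta(M)$ satisfies*
$$d^2\le\mathcal K\bar u^2,\qquad |\delta-J^{-1}\bar z|\le\mathcal K\bar u^2 .$$

**Proof.** *Step 1: the first bound under Assumption 4(a).* For a set $A$ of assets, let $\theta^A\in\Theta$ agree with $\theta(M)$ on $A$ and with $\theta_0$ elsewhere. Apart from $p(r)=\log|\det S(r)|$, the function $Q$ is a sum over assets. Optimality therefore gives
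$$0\le Q(\theta(M);M)-Q(\theta^{A^c};M)=Q(\theta^A;M)-Q(\theta_0;M)+Y_A,$$
where
$$Y_A=p(\rho+\delta)-p(\rho+\delta_A)-p(\rho+\delta_{A^c})+p(\rho).$$
Since $\partial_j\partial_kp(r)=-G_{jk}(r)G_{kj}(r)$, Lemma 4(i) gives $h|Y_A|\le C\sum_{j\in A,k\notin A}\kappa_{jk}d_jd_k$.

Next, $Q(\theta;M)-Q(\theta;\Sigma)=-\frac12\sum_ja_j(r)'Ea_j(r)/s_j$. Put $x_j=|\delta_j|+\sqrt h\,|s_j-\sigma_j^2|\ge d_j$. The $j$th summand changes by at most $Cu_jx_j/h$ between $\theta_0$ and $\theta(M)$. By Lemma 2,
$$h\{Q(\theta^A;M)-Q(\theta_0;M)\}\le\sum_{j\in A}(-cx_j^2+Cu_jx_j).$$
Combining these bounds,
$$\sum_{j\in A}d_j^2\le C\sum_{j\in A}u_j^2+C\sum_{j\in A,\,k\notin A}\kappa_{jk}d_jd_k .$$

To replace $u$ by $\bar u$, apply this to $A_1=\{j\in A:u_j\le1\}$, and let $A_2=A\setminus A_1$. Since $d$ is bounded, both $\sum_{A_2}d_j^2$ and the cross terms between $A_1$ and $A_2$ are at most $C|A_2|=C\sum_{A_2}\bar u_j^2$. So $d$ and $\bar u$ satisfy (A.6), and Lemma 4(ii) applies.

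*Step 2: the first bound in the second case.* By Lemma 3,
$$|\delta+J^{-1}\Psi(\rho+\delta;M)|\le\mathcal K_1(u+\delta^2),$$
where $\mathcal K_1$ has row sums at most $C_1$. For small $c_1$, the continuous map $\delta\mapsto\delta+J^{-1}\Psi(\rho+\delta;M)$ sends the cube $\|\delta\|_\infty\le2C_1\|u\|_\infty$ into itself. Brouwer's theorem gives $r^*=\rho+\delta^*$ with $\Psi(r^*;M)=0$. Moreover,
$$|\delta^*|\le\mathcal K_1u+2C_1c_1\mathcal K_1|\delta^*|,$$
and iteration gives $|\delta^*|\le\mathcal Ku$.

Put $s_j^*=a_j(r^*)'Ma_j(r^*)$. Then $|s^*-\sigma^2|\le C(u+|\delta^*|)$. Thus $\theta^*=(r^*,s^*)$ lies in $\Theta$ and satisfies the first bound.

It remains to show that $\theta^*$ is the only global maximizer. Let $E^*=M-\Sigma(\theta^*)$. By (A.3) and $\Psi(r^*;M)=0$,
$$a_j(r^*)'E^*a_j(r^*)=w_j'E^*a_j(r^*)=0 .$$
Hence $a_j(r)'E^*a_j(r)=(r_j-r_j^*)^2w_j'E^*w_j$ for every $r$. By Lemma 1, $h|w_j'E^*w_j|\le u_j+C\|\Sigma(\theta^*)-\Sigma\|\le Cc_1$. Lemma 2 now gives, for all $\theta\in\Theta$,
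$$Q(\theta^*;M)-Q(\theta;M)\ge(c-Cc_1)h^{-1}\|r-r^*\|^2+c\|s-s^*\|^2 .$$
For small $c_1$, this is positive unless $\theta=\theta^*$.

*Step 3: the second bound.* Suppose $u_j+d_j$ is below a small constant. Then $(r_j,s_j)$ is interior, the first-order conditions give $\Psi_j(r;M)=0$, and $\bar z_j=z_j$. Lemma 3 then bounds $|(J\delta)_j-\bar z_j|$. For every other $j$,
$$|(J\delta)_j-\bar z_j|\le C\le C'(\bar u_j^2+d_j^2).$$
In both cases the first bound gives $|J\delta-\bar z|\le\mathcal K\bar u^2$. Multiply by the entrywise absolute value of $J^{-1}$, which has bounded row sums. $\square$

We turn to sampling errors. Let $\Delta=\hat\Lambda-\Lambda$ and $\hat\Sigma_\xi=T^{-1}\sum_t\xi_t\xi_t'$. Then
$$\Delta=\Big(T^{-1}\sum_t\xi_tf_t'\Big)\hat\Sigma_f^{-1},\qquad E_0:=\hat\Sigma-\Sigma=\hat\Sigma_\xi-\Sigma-\Delta\hat\Sigma_f\Delta'.$$
Let $\mathcal E_0$ be the event $\Sigma_f/2\preceq\hat\Sigma_f\preceq2\Sigma_f$.

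We use two standard mixing inequalities (Fan and Yao, 2003, Propositions 2.5 and 2.6). Variables $X,Y$ separated by $k$ periods satisfy
$$|\operatorname{Cov}(X,Y)|\le8\alpha(k)^{1-2/\gamma}\|X\|_{L^\gamma}\|Y\|_{L^\gamma}. \tag{A.8}$$
For $n$ successive blocks separated by $k$ periods, the joint characteristic function differs from the product of the marginal ones by at most $16n\alpha(k)$.

**Lemma 6.** *Under Assumption 1, $P(\mathcal E_0)\to1$. For nonrandom unit vectors $a,b$,*
$$\mathbb E\big[\{(a'E_0b)^2+\|\Delta'a\|^2\}1_{\mathcal E_0}\big]\le C/T.$$
*If (G) also holds, then for $0<x\le1$,*
$$P(|a'E_0b|+\|\Delta'a\|>x,\ \mathcal E_0)\le Ce^{-cTx^2}.$$

**Proof.** By (A.8), the sample means of $f_tf_t'$, $f_t\xi_t'a$ and $a'\xi_t\xi_t'b$ have variances at most $C/T$. This handles everything in the first two claims except the term $a'\Delta\hat\Sigma_f\Delta'b$.

Let $p_a=a'\Delta\hat\Sigma_f\Delta'a$ and $X_a=a'(\hat\Sigma_\xi-\Sigma)a$. Since $\hat\Sigma\succeq0$, we have $0\le p_a\le C+|X_a|$, and so $p_a^2\le2Cp_a+X_a^2$. Thus $\mathbb Ep_a^21_{\mathcal E_0}\le C/T$. Conclude with $(a'\Delta\hat\Sigma_f\Delta'b)^2\le p_ap_b$.

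Under (G), the variables $a'\xi_t\xi_t'b$ are i.i.d. and sub-exponential, so Bernstein's inequality applies. For each factor $k$ and real $\lambda$,
$$\exp\Big(\lambda\sum_{t\le n}f_{kt}a'\xi_t-C\lambda^2\sum_{t\le n}f_{kt}^2\Big)$$
is a supermartingale in $n$. On $\mathcal E_0$ we have $\sum_tf_{kt}^2\le CT$, so Markov's inequality gives the stated tail bound for $\Delta'a$. The bound for $a'E_0b$ follows. $\square$

**Proof of Theorem 2.** Write $u=u(E_0)$. By Lemma 6, $\mathbb Eu_j^21_{\mathcal E_0}\le Ch/T$ for every $j$. In particular, $\|u\|_\infty^2=O_p(Nh/T)$. If (G) holds and $h\log N=o(T)$, a union bound gives $\|u\|_\infty^2=O_p(h\log N/T)$.

Under either part of Assumption 4, Lemma 5 therefore applies on an event $\mathcal E\subset\mathcal E_0$ with $P(\mathcal E)\to1$. Its first bound proves (iii) and gives $\mathbb Ed_j^21_{\mathcal E}\le Ch/T$.

For (i), note that $|\bar z_j-z_j|\le z_j^2\le Cu_j^2$ and
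$$z_j(E_0)=\frac hT\sum_t\varphi_{jt}-z_j(\Delta\hat\Sigma_f\Delta').$$
By Lemma 6, the last term has expected absolute value at most $C\sqrt h/T$ on $\mathcal E_0$. The second bound of Lemma 5 gives
$$\max_i\ \mathbb E\Big[\Big|\hat\rho_i-\rho_i-\frac hT\sum_te_i'J^{-1}\varphi_t\Big|1_{\mathcal E}\Big]\le Ch/T .$$
This is the first coordinate of (3). The others follow from
$$\hat b_i-b_i+\delta_i\Lambda'w_i=\hat\Sigma_f^{-1}\frac1T\sum_tf_t\varepsilon_{it}-\delta_i\Delta'w_i, \tag{A.9}$$
because $\delta_i\Delta'w_i=O_p(1/T)$ and $\hat\Sigma_f-\Sigma_f=O_p(T^{-1/2})$.

For the normal limit, fix a unit vector $v$ and let $X_t=v'\Omega_i^{-1/2}\psi_{it}$. By (A.2) and Assumption 1, $\|\sqrt h\,\varphi_{jt}\|_{L^\gamma}\le C$. Since $\|J^{-1}\|_\infty\le C$, also $\|X_t\|_{L^\gamma}\le C$. The sequence $X_t$ has mean zero and long-run variance one.

Truncate $X_t$ at $\sqrt{\log T}$ and recentre it. The discarded part $Y_t$ tends to zero in $L^2$ and is bounded in $L^\gamma$. By (A.8) and dominated convergence, $\sum_k|\operatorname{Cov}(Y_0,Y_k)|\to0$. It is therefore negligible in every normalized sum.

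Split the truncated sum into blocks of length $p=\lfloor\sqrt T/\log T\rfloor$ separated by gaps of length $p'=\lfloor\sqrt T/\log^2T\rfloor$. The gaps and the incomplete last block contain $o(T)$ terms, so they are negligible by (A.8). Monotonicity and summability give $\alpha(k)\le Ck^{-\gamma/(\gamma-2)}$. Hence $(T/p)\alpha(p')\to0$, and the blocks may be replaced by independent copies. Each has variance $p(1+o(1))$ and is bounded by $2p\sqrt{\log T}=o(\sqrt T)$. Lindeberg's theorem and the Cramér–Wold device complete (i).

Under (I), $\psi_{it}$ is a martingale difference sequence, and its two blocks are uncorrelated. Independence across assets gives $h\operatorname{Var}(\varphi_t)=J$, which yields the formula for $\Omega_i$. By Lemma 1,
$$|(J(\hat\theta)^{-1}-J^{-1})_{ii}|\le C\sum_j|(J^{-1})_{ij}|\,\|\{J(\hat\theta)-J\}e_j\|_1=O_p(\sqrt{h/T}).$$
This proves (ii). $\square$

With latent factors, $\hat\Lambda$, $\Delta$ and $E_0$ are unobserved but remain available in the proof. Let $L=\hat\Lambda\hat\Sigma_f\hat\Lambda'$. For a symmetric matrix $E$, define
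$$\zeta_j=\frac{\|\Lambda'Ee_j\|+\|Ee_j\|^2}N+\|\Delta'e_j\|^2,\qquad \bar\zeta=\frac1N\sum_j\zeta_j,\qquad \zeta(a)=\bar\zeta+\sum_j|e_j'a|\,\zeta_j.$$
Let $\tilde U$ contain the $K$ leading orthonormal eigenvectors of $L+E$. Put
$$\Gamma=[L+E]_K-L,\qquad H=\sqrt N\,\tilde U'\hat\Lambda(\hat\Lambda'\hat\Lambda)^{-1}.$$

**Lemma 7.** *Suppose Assumptions 1 and 5 hold, $\mathcal E_0$ occurs, and $\bar\zeta$ is below a small constant. Then $\|H'H-I_K\|\le C\bar\zeta^{1/2}$. If $\|a\|_1,\|b\|_1\le C$ and $\zeta(a),\zeta(b)\le1$, then*
$$|a'\Gamma b|\le C\{\zeta(a)+\zeta(b)\},\qquad \|(\sqrt N\tilde U'-H\hat\Lambda')a\|\le C\zeta(a).$$

**Proof.** We have $\|\Delta\|^2\le N\bar\zeta$ and $\|E\|^2\le N^2\bar\zeta$. Thus $\hat\Lambda'\hat\Lambda/N=I_K+O(\bar\zeta^{1/2})$, and the $K$ leading eigenvalues of $L$ and of $L+E$ lie in $[cN,CN]$. Let $\tilde D$ be the diagonal matrix of the latter. Put
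$$U=\hat\Lambda(\hat\Lambda'\hat\Lambda)^{-1/2},\qquad P=I-UU',\qquad \tilde P=I-\tilde U\tilde U'.$$
Since $LP=0$,
$$\tilde U'P=\tilde D^{-1}\tilde U'EP. \tag{A.10}$$
The two column spaces have equal dimension, so $\|U'\tilde P\|=\|\tilde U'P\|\le C\bar\zeta^{1/2}$. This proves the claim about $H=\tilde U'U(\hat\Lambda'\hat\Lambda/N)^{-1/2}$.

It also shows that each of $U$ and $\tilde U$ has the form $N^{-1/2}\Lambda Z+V$, with $\|Z\|\le C$ and $\|V\|\le C\bar\zeta^{1/2}$. The rows of $\Lambda$ are bounded, so
$$\|\Lambda'Ea\|\le N\zeta(a),\qquad \|Ea\|^2\le CN\zeta(a),\qquad \|\Lambda'E\Lambda\|\le CN^2\bar\zeta .$$
Consequently,
$$\|\tilde U'Ea\|\le C\sqrt N\zeta(a),\qquad \|\tilde U'EU\|+\|\tilde U'E\tilde U\|\le CN\bar\zeta .$$

Since $\|\Delta'a\|^2\le C\zeta(a)\le C$, we have $\|U'a\|\le C/\sqrt N$. By (A.10),
$$\|\tilde U'Pa\|\le C\zeta(a)/\sqrt N .$$
This is the last claim of the lemma, because $\sqrt N\tilde U'-H\hat\Lambda'=\sqrt N\tilde U'P$. It also gives $\|\tilde U'a\|\le C/\sqrt N$ and
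$$\|U'\tilde Pa\|\le\|U'\tilde PU\|\,\|U'a\|+\|\tilde U'Pa\|\le C\zeta(a)/\sqrt N .$$

Finally, $L+E-[L+E]_K=\tilde P(L+E)\tilde P$, so
$$\Gamma=\tilde U\tilde U'E+E\tilde U\tilde U'-\tilde U\tilde U'E\tilde U\tilde U'-\tilde PL\tilde P .$$
The four terms contribute at most $C\zeta(b)$, $C\zeta(a)$, $C\bar\zeta$ and $C\zeta(a)\zeta(b)$ to $|a'\Gamma b|$. $\square$

**Proof of Theorem 3.** Put $\mu=h/N\to0$ and
$$\eta_j=u_j(E_0)^2+h\|\Delta'e_j\|^2+\mu\big(\|E_0e_j\|^2+\|\Lambda'E_0e_j\|^2\big).$$
By Lemma 6, $\mathbb E\eta_j1_{\mathcal E_0}\le Ch/T$. If (G) holds and $h\log N=o(T)$, a union bound over $O(N^2)$ pairs of vectors gives $\max_j\eta_j=O_p(h\log N/T)$.

Fix a small constant $c_2$. Under Assumption 4(a), let $\mathcal E=\mathcal E_0\cap\{N^{-1}\sum_j\eta_j\le c_2\}$. Under Assumption 4(b), let $\mathcal E=\mathcal E_0\cap\{\max_j\eta_j\le c_2\}$. In both cases $P(\mathcal E)\to1$. We work on $\mathcal E$ with $T$ large.

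Let $g_j^{(l)}=\|(\Sigma^{(l)}-\Sigma)e_j\|_1$, which is always at most $C$. In step $l$,
$$\hat\Sigma_y-\Sigma^{(l-1)}=L+E,\qquad E=E_0+\Sigma-\Sigma^{(l-1)}.$$
Denote the corresponding quantities of Lemma 7 by $\zeta^{(l)}$ and $\Gamma^{(l)}$. Then $M^{(l)}-\Sigma=E_0-\Gamma^{(l)}$ and
$$h\zeta^{(l)}\le C\big(\sqrt{\mu\eta}+\eta+\mu g^{(l-1)}\big). \tag{A.11}$$
So $\bar\zeta^{(l)}$ is small for every $l$. Apply Lemma 7 with $a,b\in\{e_j,w_j\}$ to get
$$\bar u(\Gamma^{(l)})\le h\mathcal K\zeta^{(l)}. \tag{A.12}$$
At coordinates where $\zeta(e_j)$ or $\zeta(w_j)$ exceeds one, (A.12) holds because $\bar u\le1\le h$.

For $x,y\ge0$ we have $\min(1,x+y)^2\le2x^2+2y$. Hence (A.11) and (A.12) imply
$$\bar u(M^{(l)}-\Sigma)^2\le\mathcal K\eta+\mu^2\mathcal K(g^{(l-1)})^2 . \tag{A.13}$$
Under Assumption 4(b), the right side is at most $C(c_2+\mu^2)<c_1^2$. Thus Lemma 5 applies at every step in both cases. With Lemma 1, it gives
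$$(g^{(l)})^2\le\mathcal K_1\eta+\mu^2\mathcal K_1(g^{(l-1)})^2$$
for one matrix $\mathcal K_1$ and all $l$. Iterating,
$$\mu^2(g^{(m-1)})^2\le\mu^2\mathcal K\eta+(C\mu)^{2m}.$$
Since $m\ge\log T$, eventually $(C\mu)^m\le1/T$. Substituting in (A.13) and (A.11),
$$\bar u(M^{(m)}-\Sigma)^2\le\mathcal K\eta+CT^{-2},\qquad \max_j\mathbb E\big[h\zeta_j^{(m)}1_{\mathcal E}\big]\le C\Big(\frac hT+\frac h{\sqrt{NT}}\Big). \tag{A.14}$$

The first inequality and Lemma 5 give the same bounds on $d$ as in the proof of Theorem 2. This proves (iii) and the consistency of $(J(\tilde\theta)^{-1})_{ii}$. Moreover,
$$|\bar z(E_0-\Gamma^{(m)})-z(E_0)|\le C\bar u(\Gamma^{(m)})+Cu(E_0)^2 .$$
Lemma 5, (A.12) and (A.14) therefore give
$$\tilde\rho_i-\rho_i=e_i'J^{-1}z(E_0)+O_p\big(h/T+h/\sqrt{NT}\big).$$
Take $H$ from step $m$. Lemma 7 and (A.14) give
$$H^{-1}\tilde b_i=\hat\Lambda'a_i(\tilde\rho)+O_p\big(1/T+1/\sqrt{NT}\big).$$
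Identity (A.9) holds for $\hat\Lambda'a_i(\tilde\rho)$ with $\delta_i=\tilde\rho_i-\rho_i$. This proves (3) with the stated remainder. The normal limits follow as in Theorem 2. $\square$

**Proof of Theorem 4.** (i) Along a smooth path $\theta_t=(r_t,s_t)$, put $V_t=D(s_t)^{-1/2}S(r_t)$ and $Z_t=\dot V_tV_t^{-1}$. The Fisher information in one observation is
$$\mathcal I(t)=\tfrac12\|Z_t+Z_t'\|_F^2=\frac{\dot r_t'J(\theta_t)\dot r_t}h+\frac12\sum_j\Big\{\frac{\dot s_{tj}}{s_{tj}}+2\dot r_{tj}G_{jj}(r_t)\Big\}^2 .$$
Take $x=J^{-1}e_i/(J^{-1})_{ii}$, so that $x_i=1$ and $\|x\|\le C$. Let $r_t=\rho+tx$ and $s_{tj}=\sigma_j^2\exp(-2tx_jG_{jj})$. For small $|t|$ we have $\|\theta_t-\theta_0\|_\infty\le C|t|$. By (A.2) and (A.5), $|G_{jj}(r_t)-G_{jj}|\le C|t|/h$. With Lemma 1, this gives
$$\mathcal I(t)=\frac{1+O(|t|)}{h\,(J^{-1})_{ii}}.$$

The van Trees inequality with a squared-cosine prior (Gill and Levit, 1995) bounds the maximal mean squared error for $t\in[-b,b]$ below by
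$$\Big\{T\sup_{|t|\le b}\mathcal I(t)+\pi^2/b^2\Big\}^{-1}.$$
Take $b=(a/C)\sqrt{h/T}$. Let $T\to\infty$ and then $a\to\infty$.

(ii) Let $\theta^j=(\rho+te_j,\sigma^2)$. By Lemma 2, the divergence between any two of $P_{\theta_0},P_{\theta^1},\dots,P_{\theta^N}$ is at most $CTt^2/h$.

We use two standard testing bounds (Tsybakov, 2009, Chapter 2). Every test between two laws with divergence at most $1/2$ has maximal error at least $1/4$. Every test among $N$ laws with pairwise divergences at most $v$ has maximal error at least $1-(v+\log2)/\log N$.

Apply the first bound to $\theta_0$ and $\theta^i$, with $t$ a small multiple of $\min\{1,\sqrt{h/T}\}$. Apply the second to $\theta^1,\dots,\theta^N$, with $t$ a small multiple of $\min\{1,\sqrt{h\log N/T}\}$ chosen so that $v\le0.1\log N$. Assumption 3 forces $N\ge3$, so the second error also exceeds $1/4$. In each case an estimator with error below $t/2$ selects the correct law. $\square$

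**Proof of Proposition 1.** First take $r\in\mathcal R$ with $r\ge0$, and write $G$ for $G(r)$. The series $G=\sum_{l\ge0}W\{D(r)W\}^l$ gives $G\ge\underline W$ entrywise.

(i) The same series shows that $\pi_jG_{jk}=\pi_kG_{kj}$. For $x_j=\pi_js_jv_j$,
$$\{J(\theta)x\}_j=h\pi_j\sum_{k\ne j}G_{jk}^2s_k(v_j+v_k)=p_j\{(I+P)v\}_j,$$
where $p_j=h\pi_j\sum_{k\ne j}G_{jk}^2s_k$ and $P$ is a stochastic matrix. By (A.2) and (4), $p_j\in[c,C]$ and $P\ge c\Pi$. Thus (4) implies $\|P^n-P^{n+1}\|_\infty\le2-c$.

We use a contraction argument similar to that of Chatterjee, Diaconis and Sly (2011). If $(I+P)v=y$, then $v=(-P)^kv+\sum_{l<k}(-P)^ly$ for every $k$. Adding the cases $k=n$ and $k=n+1$ gives
$$2\|v\|_\infty\le(2-c)\|v\|_\infty+(2n+1)\|y\|_\infty .$$
Hence $\|J(\theta)^{-1}\|_\infty\le C$. Since $J(\theta)$ is symmetric and positive semidefinite, $\lambda_{\min}(J(\theta))\ge c$.

(ii) Write $R_{jk}=x_jG_{jk}+x_kG_{kj}$, and take the triple assigned to $i$. If $G_{ki}=0$, then $x_i=R_{ik}/G_{ik}$. Otherwise,
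$$x_i=\frac{G_{jk}G_{ki}R_{ij}+G_{kj}G_{ji}R_{ik}-G_{ji}G_{ki}R_{jk}}{G_{ij}G_{jk}G_{ki}+G_{ik}G_{kj}G_{ji}} .$$
The three coefficients are bounded in absolute value by $1/G_{ij}$, $1/G_{ik}$ and $G_{ji}/(G_{ij}G_{jk})$. In both cases $x_i^2\le C(R_{ij}^2+R_{ik}^2+R_{jk}^2)$.

Each pair used for $i$ contains an asset $l$ with $\underline W_{il}\ge c$. The column sums of $\underline W$ are bounded, so each pair is used at most $C$ times. Summing over $i$ gives $\|x\|^2\le Cq_r(x)$, and hence $\lambda_{\min}(J(\theta))\ge c$ by (A.4).

For a general $r\in\mathcal R$, replacing $r$ by its positive part changes $J(\theta)$ by at most $C\epsilon_0$ in $\|\cdot\|_\infty$, by Lemma 1. For small $\epsilon_0$, the bounds above persist. Taking all $s_j$ equal in (A.4) gives Assumption 3. $\square$
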